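\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Instrumental variables under dependent censoring\\ without a control function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study the causal effect of a confounded variable $Z$ on a survival time $T$ that is right censored by a dependent time $C$. Crommen, Beyhum and Van Keilegom identified this effect when the regression errors of $T$ and $C$ consist of bivariate Gaussian noise and a control function, which is a parametric function of the observed variables. We show that the control function is not needed. It can be replaced by an unobserved bivariate confounder whose distribution, and whose relation to $Z$, are unspecified, provided that its conditional tails are lighter than Gaussian. The noise covariance matrix is then always identified. Outside an explicit null set of covariance matrices, so are the conditional distributions of $T$ and of $C$, and a linear instrumental variable condition gives the causal effect. Unknown power transformations and administrative censoring are allowed. In the log-linear model, counterexamples show that the null set cannot be reduced and that sub-Gaussian tails do not suffice. For that model with bounded regressors and confounder, we construct a two-step estimator with an asymptotically normal $t$-statistic and show that the minimax rate is $n^{-1/2+\Theta(1/\log\log n)}$.
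\end{abstract}

\noindent{\small\textbf{Keywords}: dependent censoring, causal inference, instrumental variable, Gaussian mixture, identifiability, minimax rate.}

\section{Introduction}

Unobserved heterogeneity causes two problems in the analysis of a survival time $T$. If it influences the treatment $Z$, the treatment is confounded. If it influences the censoring time $C$, the censoring is dependent. \citet{CBV24} deal with both by writing the regression errors of the log times as
\begin{equation}\label{cf}
u_T=\lambda_TV+\epsilon_T,\qquad u_C=\lambda_CV+\epsilon_C,\qquad V=g_\gamma(Z,W).
\end{equation}
Here $W$ collects the covariates and an instrument, $(\epsilon_T,\epsilon_C)$ is Gaussian and independent of $(W,Z)$, and the control function $g_\gamma$ is known up to an identified parameter $\gamma$. Their main theorem says that all parameters of this model are identified.

Under \eqref{cf}, the confounder can be computed from the data. This is a strong requirement, above all for a binary treatment, since it gives the same confounder value to all subjects with the same $W$ and the same treatment decision. In this paper we remove it.

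\subsection{Approach}
We replace $(\lambda_TV,\lambda_CV)$ by an unobserved vector $U=(U_T,U_C)$. Given $(W,Z)$, the pair of log times is then a Gaussian location mixture with an unknown covariance matrix and an unknown mixing distribution on $\R^2$. The mixing distribution may vary with $(W,Z)$ in any way. We only ask that its tails be lighter than those of every Gaussian law, as is the case for a bounded confounder and in \eqref{cf}.

The unknown is now a distribution on the plane, whereas the data supply two sub-densities on the line. We show that the margins can nevertheless be recovered. The decay rates of the sub-densities determine the noise covariance matrix. Unless this matrix is exceptional, there is a tail of $T$ in which the probability of censoring vanishes at a Gaussian rate. In that tail, two candidate densities of $T$ must be extremely close. The tail condition on $U$ then forces them to agree everywhere. Once the conditional distribution of $T$ is known, the causal effect follows as in an uncensored linear model. No first-stage model, monotonicity condition or continuous regressor is used, and all covariates may affect both times.

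For estimation, we build a function of the censored observation whose mean is almost that of $T$, whatever the value of the confounder. We use it as the response in an ordinary instrumental variable regression. The rate of this estimator differs from $n^{-1/2}$ by a factor smaller than any power of $n$, and we prove that a factor of this form is unavoidable.

\subsection{Related literature}
The first related literature is that on dependent censoring. Without restrictions, the distribution of $T$ is not identified \citep{Tsiatis}. It is identified in the bivariate normal model \citep{Nadas,BG}, in transformed Gaussian regression models \citep{DVK20,DVK21}, and in copula models with at least one parametric margin \citep{CVK,DVK24}. Our identification of the covariance matrix adapts the tail comparisons used in this work. Results with two nonparametric margins typically draw on covariates, through continuous variation \citep{HH,LL} or exclusion restrictions \citep{HLW}. Most recently, \citet{Tedesco} identified both margins and an Archimedean copula from a single covariate that affects only the censoring time. Our argument works at each fixed value of the covariates. Under weaker assumptions than ours, \citet{WBV} obtain bounds on regression coefficients.

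The second literature combines dependent censoring with confounding. The closest papers are \citet{CBV24} and \citet{Rutten}. The latter adds administrative censoring and separate power transformations of $T$ and $C$, but keeps \eqref{cf}. Our identification theorem includes both additions. \citet{CBV25} avoid a control function by restricting attention to compliers. They need a binary treatment, a binary instrument, monotonicity, and parametric models for the copula and the censoring time. \citet{KT} need support conditions that exclude Gaussian log censoring times. These last two models, like the copula models and the model with a nonparametric transformation cited above, are not nested with ours.

Finally, several of our tools have precedents. \citet{DM} identify selection models from extreme values of the outcome. \citet{Matias} and \citet{SVB} separate Gaussian noise of unknown variance from an unknown signal, without censoring. Synthetic responses for censored regression go back to \citet{KSV}. \citet{TA} estimate moments of a mixing distribution from a univariate Gaussian mixture observed on a known set, by inverting a truncated Hermite expansion. Our synthetic response is built in the same spirit, the new difficulty being that the censoring depends on a second latent coordinate. The lower bound uses moment matching and Hermite expansions, as in \citet{CL} and \citet{WY}.

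\subsection{Outline}
Section \ref{sec:model} introduces the model. Section \ref{sec:main} states the identification results, defines the estimator and gives its asymptotic properties. Appendix \ref{app:lem} contains five lemmas, from which the theorems are proved in Appendix \ref{app:thm}.

\section{The model}\label{sec:model}

\subsection{Model specification}
Let $T$, $C$ and $A$ be the logarithms of the survival time, the dependent censoring time and an administrative censoring time. We allow $A=\infty$. Let $X=(1,\tilde X^\top)^\top$ with $\tilde X\in\R^m$, let $\tilde W$ be a scalar instrument, and put $W=(X^\top,\tilde W)^\top$ and $R=(X^\top,Z)^\top$. We observe $(Y,\Delta_T,\Delta_C,W,Z)$, where
\[
Y=\min\{T,C,A\},\qquad \Delta_T=\one(Y=T),\qquad \Delta_C=\one(Y=C).
\]
For $\kappa\in[0,2]$, the transformation of \citet{YJ} is the increasing bijection of $\R$ given by
\[
\Lambda_\kappa(y)=\frac{(1+y)^\kappa-1}{\kappa}\quad(y\ge0),\qquad
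\Lambda_\kappa(y)=-\frac{(1-y)^{2-\kappa}-1}{2-\kappa}\quad(y<0),
\]
where $(x^0-1)/0$ means $\log x$. Write $\Lambda_T=\Lambda_{\kappa_T}$ and $\Lambda_C=\Lambda_{\kappa_C}$, with $\kappa_T,\kappa_C$ unknown. The model is
\begin{equation}\label{model}
\begin{cases}
\Lambda_T(T)=X^\top\beta_T+Z\alpha_T+U_T+\epsilon_T,\\
\Lambda_C(C)=X^\top\beta_C+Z\alpha_C+U_C+\epsilon_C.
\end{cases}
\end{equation}
We set $\theta_j=(\beta_j^\top,\alpha_j)^\top$ for $j\in\{T,C\}$. The causal effect of interest is $\alpha_T$. By the \emph{log-linear model} we mean the case $\kappa_T=\kappa_C=1$ and $A=\infty$, in which both transformations are the identity. This is the setting of \citet{CBV24}. With $|\cdot|$ the Euclidean norm, our assumptions are:
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $(\epsilon_T,\epsilon_C)$ is independent of $(W,Z,U)$ and has law $N_2(0,\Sigma)$, where $\Sigma$ has variances $\sigma_T^2,\sigma_C^2>0$ and correlation $\rho\in(-1,1)$.
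\item\label{A2} For every $r>0$, $\E[\exp(r|U|^2)\mid W,Z]<\infty$ almost surely.
\item\label{A3} $A$ is independent of $(T,C)$ given $(W,Z)$, and $\PP(A>0\mid W,Z)>0$ almost surely.
\item\label{A4} $W$, $Z$ and $U$ have finite second moments, $\E[WU_T]=\E[WU_C]=0$, and $J=\E[WR^\top]$ is nonsingular.
\end{enumerate}
Assumption \ref{A3} allows a study of finite length, as long as follow-up can exceed one unit of time. Assumption \ref{A4} is the usual exogeneity and relevance condition of linear instrumental variable regression. Nothing else is assumed about the way in which $Z$ is generated from $W$ and $U$.

\subsection{Relation to the control function}
Model \eqref{cf} is the special case $U=(\lambda_TV,\lambda_CV)$. Assumption \ref{A2} then holds whatever the tails of $V$, because $U$ is constant given $(W,Z)$.

The extra generality matters for a binary treatment. Take $X=1$ and $\lambda_T\ne0$ in \eqref{cf}, with the probit or logit control function of \citet{CBV24}, for which $V<0$ exactly when $Z=1$. If $u_T$ is independent of $\tilde W$, as one expects under randomization, then dividing characteristic functions shows that $V$ is independent of $\tilde W$. Hence $Z$ is independent of $\tilde W$, and the instrument is irrelevant. Model \eqref{model} has no such conflict. For example, $U$ may be any bounded centered vector independent of $W$, and $Z$ any function of $W$, $U$ and further independent noise, with or without defiers.

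\subsection{Useful distributions and definitions}
Write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$ and $x_+=\max(x,0)$. Let $M=(M_T,M_C)$ with $M_j=R^\top\theta_j+U_j$. Fix a value of $(W,Z)$ and let $G$ be the conditional law of $M$. For $y\in\R$ and $\mu=(\mu_T,\mu_C)$, define
\begin{equation}\label{coords}
s(y)=\frac{\Lambda_T(y)}{\sigma_T},\quad
v(y)=\frac{\Lambda_C(y)/\sigma_C-\rho s(y)}{\sqrt{1-\rho^2}},\quad
l_1=\frac{\mu_T}{\sigma_T},\quad
l_2=\frac{\mu_C/\sigma_C-\rho l_1}{\sqrt{1-\rho^2}}.
\end{equation}
Then $l=(l_1,l_2)$ satisfies $|l|^2=\mu^\top\Sigma^{-1}\mu$. Put
\[
D(s)=\int\phi(s-l_1)\,dG(\mu),\qquad F(s,v)=\int\phi(s-l_1)\bar\Phi(v-l_2)\,dG(\mu).
\]
The function $D$ is the conditional density of $s(T)$. By \ref{A1}, the probability that $C>y$ given $T=y$ and $M=\mu$ is $\bar\Phi(v(y)-l_2)$. The conditional sub-density of $T$ on $\{T\le C\}$ is therefore
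\begin{equation}\label{subd}
f_T(y)=s'(y)\,F\big(s(y),v(y)\big).
\end{equation}
The sub-density $f_C$ of $C$ on $\{C<T\}$ is obtained by exchanging $T$ and $C$.

A second parametrization of $\Sigma$ will be convenient. Let $\varsigma^2=\Var(\epsilon_T-\epsilon_C)$, $a_j=(\sigma_j^2-\rho\sigma_T\sigma_C)/\varsigma$ and $b=(\det\Sigma)^{1/2}/\varsigma$. Regressing the errors on their difference gives
\begin{equation}\label{decomp}
\epsilon_T=b\zeta_2+a_T\zeta_1,\qquad \epsilon_C=b\zeta_2-a_C\zeta_1,
\end{equation}
with independent standard normal $\zeta_1,\zeta_2$. Define the four \emph{tail variances} $\omega_j^{\pm}=b^2+(\mp a_j)_+^2$. They determine $\Sigma$ through
\begin{equation}\label{invert}
b^2=\min(\omega_T^+,\omega_T^-),\qquad a_j|a_j|=\omega_j^--\omega_j^+,\qquad
\Sigma=\begin{pmatrix}b^2+a_T^2&b^2-a_Ta_C\\ b^2-a_Ta_C&b^2+a_C^2\end{pmatrix}.
\end{equation}
When $\kappa_T=\kappa_C$, we have $v(y)=p\,s(y)$ with
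\[
p=p(\Sigma)=\frac{\sigma_T-\rho\sigma_C}{\sigma_C\sqrt{1-\rho^2}}=\frac{a_T}{b}.
\]

\section{Model identification and estimation}\label{sec:main}

\subsection{Identification of the model}
We call the parameters \emph{exceptional for $T$} if
\[
\big(\kappa_T=\kappa_C\ \text{ and }\ \sigma_T=\rho\sigma_C\big)\qquad\text{or}\qquad\big(\kappa_T<\kappa_C\ \text{ and }\ \rho=0\big).
\]
Exchanging $T$ and $C$ defines the parameters that are exceptional for $C$. For given transformations, these are null sets of covariance matrices. They are disjoint because $|\rho|<1$.

\begin{theorem}\label{thm:id}
Suppose that two models of the form \eqref{model} satisfy Assumptions \ref{A1}--\ref{A3} and give the same distribution of $(Y,\Delta_T,\Delta_C,W,Z)$.
\begin{enumerate}[label=(\roman*)]
\item The two models have the same $\kappa_T$, $\kappa_C$ and $\Sigma$.
\item Suppose that these parameters are not exceptional for $T$, or that $U_C$ is a function of $(W,Z)$ in one of the models. Then the two models have the same conditional distribution of $T$ given $(W,Z)$, and the same conditional distribution of $M_T$.
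\item If, in the situation of (ii), both models also satisfy \ref{A4}, then they have the same $\beta_T$ and $\alpha_T$.
\end{enumerate}
Statements (ii) and (iii) also hold with $T$ and $C$ exchanged.
\end{theorem}

By (i), the distribution of the data reveals whether the parameters are exceptional. Parts (i) and (ii) are proved at a fixed value of $(W,Z)$, so they remain true when $\Sigma$ depends on $(W,Z)$. The earlier theorems follow from them, including at exceptional parameters.

\begin{corollary}\label{cor}
Assume \ref{A1}--\ref{A3} and $U=(\lambda_TV,\lambda_CV)$ with $V=g_\gamma(Z,W)$. If $\gamma$ is identified and $(\tilde X,Z,V)$ has a nonsingular covariance matrix, then $(\kappa_T,\kappa_C,\Sigma,\theta_T,\theta_C,\lambda_T,\lambda_C)$ is identified.
\end{corollary}

Indeed, (ii) identifies $R^\top\theta_j+\lambda_jV$ for both $j$, and the rank condition separates the coefficients. In the log-linear model, the corollary is Theorem 1 of \citet{CBV24}. With unknown $\kappa_T,\kappa_C$ it gives Theorem 1 of \citet{Rutten} for the Yeo--Johnson family that they use, under the follow-up condition in \ref{A3}.

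The model is much larger than the Gaussian one. The laws $G*N_2(0,\sigma^2I)$ with $\sigma>0$ and compactly supported $G$ are all covered by Theorem \ref{thm:id}, and they are dense in total variation among the absolutely continuous laws on $\R^2$. Note that $\rho$ now describes only the noise. We do not claim that the joint law of $(U_T,U_C)$ is identified, and it is not needed for the causal effect.

The next result shows that the two restrictions in Theorem \ref{thm:id} cannot be dropped.

\begin{theorem}\label{thm:sharp}
In each of the following cases there are two log-linear models with covariance matrix $\Sigma$ that satisfy \ref{A1}, \ref{A3} and \ref{A4}, give the same distribution of the data, and have different values of $\alpha_T$.
\begin{enumerate}[label=(\roman*)]
\item $\Sigma$ is any positive definite matrix with $\sigma_T=\rho\sigma_C$, and $|U|\le\eta$ in both models, for an arbitrary given $\eta>0$.
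\item $\Sigma$ is any positive definite matrix, and $\E\exp(r|U|^2)<\infty$ in both models for some $r>0$.
\end{enumerate}
\end{theorem}

Thus, in the log-linear model under \ref{A1}--\ref{A4}, the causal effect is identified for every confounder distribution if and only if $\sigma_T\ne\rho\sigma_C$. Moreover, ``every $r$'' in \ref{A2} cannot be weakened to ``some $r$'', even when $\Sigma$ is known.

\subsection{Estimation of the model parameters}
We now restrict attention to an i.i.d.\ sample of size $n$ from the log-linear model. Fix $B\ge m+6$. Let $\mathcal M(B)$ be the set of covariance matrices with eigenvalues in $[1/B,B]$ and $|\sigma_T-\rho\sigma_C|\ge1/B$. Let $\mathcal P(B)$ be the class of log-linear models that satisfy \ref{A1}, \ref{A4} and
\begin{enumerate}[label=(A\arabic*),start=5]
\item\label{A5} $\Sigma\in\mathcal M(B)$, the operator norm of $J^{-1}$ is at most $B$, and $|W|,|Z|,|M|\le B$ almost surely.
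\end{enumerate}
The estimator does not use $B$. Its tuning sequences are
\[
n_0=\lceil\sqrt n\,\rceil,\quad n_1=n-n_0,\quad t_n=(\log n)^{1/4},\quad \eta_n=(\log n)^{-1/10},\quad k_n=\Big\lceil\frac{20\log n}{\log\log n}\Big\rceil .
\]

The first step estimates the tail variances from the last $n_0$ observations:
\[
\hat\omega_j^\pm=\frac{2}{t_n^2}\log\Big(\frac1{n_0}\sum_{i>n_1}\Delta_{j,i}\,e^{\pm t_nY_i}\Big),\qquad j\in\{T,C\}.
\]
Inserting these in \eqref{invert} gives a matrix $\tilde\Sigma$, and we set $\hat\Sigma=\tilde\Sigma-\eta_nI$. We underestimate $\Sigma$ on purpose, so that the remaining Gaussian noise can be treated as part of the confounder.

The second step uses a synthetic response. Let $S$ be a positive definite matrix with $p=p(S)\neq0$, and let $k\ge1$. Let $\mathcal G_k$ be the space of functions
\begin{equation}\label{space}
g(s)=\phi(s)\big\{P(s)\bar\Phi(ps)+Q(s)e^{-p^2s^2/2}\big\},
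\end{equation}
where $P$ and $Q$ are real polynomials of degree at most $k$. By Lemma \ref{lem:sep}, $g$ determines $P$ and $Q$. Hence there is a unique $\psi_{k,S}\in\mathcal G_k$ such that
\begin{equation}\label{riesz}
\int\psi_{k,S}(s)g(s)\,ds=\sqrt{S_{11}}\int s\,\phi(s)P(s)\,ds\qquad\text{for all }g\in\mathcal G_k .
\end{equation}
It is found by solving $2k+2$ linear equations. Define
\[
\hat T_i=\Delta_{T,i}\,\psi_{k_n,\hat\Sigma}\big(Y_i/\hat\Sigma_{11}^{1/2}\big),\qquad
\hat J=\frac1{n_1}\sum_{i\le n_1}W_iR_i^\top,\qquad
\hat\theta_T=\hat J^{-1}\frac1{n_1}\sum_{i\le n_1}W_i\hat T_i ,
\]
and let $\hat\alpha_T$ be the last coordinate of $\hat\theta_T$. Any statistic that is undefined is set to zero. The procedure involves no smoothing over $(W,Z)$ and no estimate of the confounder distribution.

\subsection{Consistency and asymptotic normality}

\begin{theorem}\label{thm:rate}
There is a constant $K_1$, depending only on $B$ and $m$, such that
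\[
\sup_{\mathcal P(B)}\PP\Big(|\hat\theta_T-\theta_T|>n^{-1/2+K_1/\log\log n}\Big)\to0 .
\]
\end{theorem}

For inference we use the ordinary heteroskedasticity-robust variance estimator, with no correction for the first step. With $\iota=(0,\dots,0,1)^\top$, it is
\[
\hat\sigma_\alpha^2=\frac1{n_1}\sum_{i\le n_1}(\iota^\top\hat J^{-1}W_i)^2(\hat T_i-R_i^\top\hat\theta_T)^2 .
\]

\begin{theorem}\label{thm:clt}
As $n\to\infty$,
\[
\sup_{\mathcal P(B)}\ \sup_{x\in\R}\Big|\PP\big(\sqrt{n_1}\,(\hat\alpha_T-\alpha_T)/\hat\sigma_\alpha\le x\big)-\Phi(x)\Big|\to0 .
\]
\end{theorem}

\subsection{Optimality of the rate}
The standard deviation $\hat\sigma_\alpha$ may grow with $n$. The last theorem shows that no estimator attains the rate $n^{-1/2}$ uniformly, and that Theorem \ref{thm:rate} is optimal up to the value of $K_1$.

\begin{theorem}\label{thm:low}
There is a constant $K_2>0$ such that
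\[
\liminf_{n\to\infty}\ \inf_{\tilde\alpha}\ \sup_{\mathcal P(B)}\PP\Big(|\tilde\alpha-\alpha_T|\ge n^{-1/2+K_2/\log\log n}\Big)\ge\frac12,
\]
where the infimum is over all estimators. This remains true if $\Sigma$ is fixed at any known element of $\mathcal M(B)$.
\end{theorem}

\section*{Future research}
Our estimation results are asymptotic. The tuning sequences were chosen to keep the proofs short, the first step converges only at a logarithmic rate, and we have not studied finite-sample performance. A practical version will need a data-driven choice of $k_n$. Estimation with unknown transformations, administrative censoring or unbounded regressors is also open. On the side of identification, we do not know whether the exception $\kappa_T<\kappa_C$, $\rho=0$ is real. Lastly, the examples behind Theorems \ref{thm:sharp} and \ref{thm:low} have $\E[U\mid W]=0$, but $U$ is not independent of $W$ in them. It would be of interest to know what full independence adds, in particular for a Gaussian confounder and a binary treatment, a case that \ref{A2} generally excludes.

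\appendix

\section{Technical lemmas}\label{app:lem}
Lemmas \ref{lem:tail} and \ref{lem:pl} are used for identification, Lemmas \ref{lem:sep} and \ref{lem:bias} for estimation, and Lemma \ref{lem:null} for the two negative results. The letter $K\ge1$ denotes a constant that may change from line to line but does not depend on $k$ or $n$. We write $\|\cdot\|_2$ for the norm of $L^2(\R)$. The Hermite polynomials $H_j$ are defined by $e^{zx-z^2/2}=\sum_jH_j(x)z^j/j!$ and satisfy $\int H_iH_j\phi=j!\,\one(i=j)$.

\begin{lemma}\label{lem:tail}
Suppose that $\int e^{r|\mu|^2}dG(\mu)<\infty$ for every $r>0$.
\begin{enumerate}[label=(\alph*)]
\item $D$ and $F$ extend to entire functions on $\mathbb C$ and $\mathbb C^2$, and $|D(z)/\phi(z)|\le e^{o(|z|^2)}$ as $|z|\to\infty$.
\item For real $s$ and $v$, we have $-2\log F(s,v)\sim s^2+v_+^2$ as $s^2+v_+^2\to\infty$.
\item Let $s\to+\infty$ or $s\to-\infty$, and let $v=v_s\in\mathbb C$ satisfy $\operatorname{Re}v\le-\delta|s|$ and $\operatorname{Im}v=o(|s|)$, where $\delta>0$. Then eventually $|F(s,v)-D(s)|\le\phi(s)e^{-\delta^2s^2/4}$.
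\end{enumerate}
\end{lemma}

\begin{proof}
Since $t|l|\le t^2/(4r)+r|l|^2$ for every $r>0$,
\begin{equation}\label{light}
\log\int e^{t|l|}\,dG=o(t^2)\qquad(t\to\infty).
\end{equation}
For complex $z$ we have $|\phi(z)|=e^{(\operatorname{Im}z)^2/2}\phi(\operatorname{Re}z)$. Integration along a horizontal half-line then gives
\begin{equation}\label{cplx}
|\Phi(z)|\le e^{(\operatorname{Im}z)^2/2}\,\Phi(\operatorname{Re}z).
\end{equation}
For real $s,v$, the bound $\bar\Phi(x)\le e^{-x_+^2/2}$ and the convexity of $x_+^2$ give
\begin{equation}\label{real}
\phi(s-l_1)\bar\Phi(v-l_2)\le\phi(s)\exp\{-v_+^2/2+(|s|+v_+)|l|\}.
\end{equation}

(a) The integrands of $D$ and $F$ are entire and bounded on compact sets, uniformly in $\mu$. Hence $D$ and $F$ are entire. The growth bound follows from $D(z)/\phi(z)=\int e^{zl_1-l_1^2/2}dG$ and \eqref{light}.

(b) The required upper bound on $F$ follows from \eqref{real} and \eqref{light}. For the lower bound, choose $L$ with $G(|l|\le L)\ge1/2$. Since $\bar\Phi(x)\ge\phi(x+1)$ for $x\ge0$, we have $F(s,v)\ge\frac12\phi(|s|+L)\phi(v_++L+1)$.

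(c) We have $D(s)-F(s,v)=\int\phi(s-l_1)\Phi(v-l_2)\,dG$. By \eqref{cplx}, and by \eqref{real} with $-l_2$ in place of $l_2$, its modulus is at most
\[
e^{o(s^2)}\int\phi(s-l_1)\bar\Phi(\delta|s|+l_2)\,dG\le\phi(s)\,e^{-\delta^2s^2/2+o(s^2)}\int e^{(1+\delta)|s||l|}\,dG .
\]
Now apply \eqref{light}.
\end{proof}

\begin{lemma}\label{lem:pl}
Let $E$ be entire with $|E(z)|\le e^{o(|z|^2)}$. If $E(s)=O(e^{-\delta s^2})$ as $s\to+\infty$ or as $s\to-\infty$, for some $\delta>0$, then $E\equiv0$.
\end{lemma}

\begin{proof}
This is a classical consequence of the Phragm\'en--Lindel\"of theorem \citep[\S5.61]{Tit}: a function that is holomorphic on a closed sector of opening $\pi/4$, bounded on its edges and $O(\exp|z|^\beta)$ for some $\beta<4$, is bounded on the sector. The function $\Pi(z)=\prod_{j=0}^7E(e^{i\pi j/4}z)$ is $O(e^{|z|^2})$. It tends to zero on each ray $\arg z=\pi j/4$, because there one factor is $O(e^{-\delta|z|^2})$ and the others are at most $e^{o(|z|^2)}$. So $\Pi$ is bounded, hence constant, hence zero. Therefore $E\equiv0$.
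\end{proof}

The next lemma says that the two terms in \eqref{space} can be separated at a cost that is only exponential in $k$. We use a standard extrapolation bound. Let $P$ be a complex polynomial of degree at most $k$, and let $I$ be an interval with midpoint $x_0$ and half-length $h$. Then
\begin{equation}\label{poly}
|P(z)|\le(k+1)\Big(1+\frac{2|z-x_0|}{h}\Big)^k\Big(\frac1{2h}\int_I|P|^2\Big)^{1/2},\qquad z\in\mathbb C .
\end{equation}
To see this, rescale to $I=[-1,1]$ and expand $P$ in Legendre polynomials. By Laplace's integral, the $j$th of these is at most $(|z|+|z^2-1|^{1/2})^j\le(1+2|z|)^j$ in modulus. The Cauchy--Schwarz inequality and $\sum_{j\le k}(2j+1)=(k+1)^2$ give \eqref{poly}.

\begin{lemma}\label{lem:sep}
Let $0<p_0\le|p|\le p_1$. There is a constant $K=K(p_0,p_1)$ such that, for all $k\ge1$ and all $g,P,Q$ as in \eqref{space},
\[
\phi(s)\{|P(s)|+|Q(s)|\}\le K^k\|g\|_2\,e^{-s^2/4},\qquad s\in\R .
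\]
\end{lemma}

\begin{proof}
Replacing $s$ by $-s$ if necessary, assume $p>0$. Choose $L>2$ such that
\[
(4L+6)^2e^{-p_0^2(L^2/2-2)}\le1/4 .
\]
Let $I=[-2\sqrt k,0]$ and $I'=[-(L+2)\sqrt k,-L\sqrt k]$, and write $\|\cdot\|_I$ and $\|\cdot\|_{I'}$ for the root mean squares over these intervals. By \eqref{poly}, on polynomials of degree at most $k$ each of these norms is at most $\Gamma=(4L+6)^k$ times the other.

Put $u=g/\phi$. On $I$ we have $e^{-p^2s^2/2}\ge e^{-2p^2k}$, and on $I'$ we have $\bar\Phi(ps)\ge1/2$. Therefore
\[
\|Q\|_I\le e^{2p^2k}(\|u\|_I+\|P\|_I),\qquad
\|P\|_{I'}\le2\|u\|_{I'}+2e^{-p^2L^2k/2}\|Q\|_{I'} .
\]
Combining these inequalities gives
\[
\|P\|_I\le2\Gamma\|u\|_{I'}+2\Gamma^2e^{-p^2(L^2/2-2)k}(\|u\|_I+\|P\|_I).
\]
The last coefficient is at most $2\cdot4^{-k}\le1/2$, so $\|P\|_I\le4\Gamma\|u\|_{I'}+\|u\|_I$. Both norms of $u$ are at most $\sqrt{2\pi}\,e^{(L+2)^2k/2}\|g\|_2$. It follows that $\|P\|_I+\|Q\|_I\le K^k\|g\|_2$. To conclude, apply \eqref{poly} on $I$ and use
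$(3+2|s|/\sqrt k)^k\le3^ke^{|s|\sqrt k}\le(3e)^ke^{s^2/4}$.
\end{proof}

\begin{lemma}\label{lem:bias}
Let $S\in\mathcal M(2B)$, $k\ge1$ and $\psi=\psi_{k,S}$. Let $(T,C)\sim N_2(\mu,\Sigma)$, where $|\mu|\le B+1$ and $0\preceq\Sigma-S\preceq2\eta I$ for some $\eta\in(0,1]$. Then, with $K=K(B)$,
\[
\sup|\psi|\le K^k,\qquad
\Big|\E\big[\one(T\le C)\,\psi(T/\sqrt{S_{11}})\big]-\mu_T\Big|\le K^k\big\{(k!)^{-1/2}+\eta^{k/2}\big\}.
\]
\end{lemma}

\begin{proof}
On $\mathcal M(2B)$, $|p|$ is bounded and bounded away from zero. By Lemma \ref{lem:sep}, the right side of \eqref{riesz} is at most $K^k\|g\|_2$ in modulus. Taking $g=\psi$ gives $\|\psi\|_2\le K^k$. Applying Lemma \ref{lem:sep} to $\psi$ then gives the first bound.

Suppose first that $\Sigma=S$, and let $\mu\in\R^2$ be arbitrary. With $l$ as in \eqref{coords}, put
\[
g_t(s)=\phi(s-tl_1)\bar\Phi(ps-tl_2)=\int_{ps}^\infty\phi(s-tl_1)\phi(v-tl_2)\,dv .
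\]
The expectation in the lemma is $\int\psi g_1$. By Leibniz's rule, for $j\le k$ the derivative $\partial_t^jg_t$ at $t=0$ belongs to $\mathcal G_k$, with $P=l_1^jH_j$. Since $\int s\phi(s)H_j(s)\,ds=\one(j=1)$, equation \eqref{riesz} shows that the Taylor polynomial $\bar g=\sum_{j\le k}\partial_t^jg_t|_{t=0}/j!$ satisfies
\[
\int\psi\bar g=\sqrt{S_{11}}\,l_1=\mu_T .
\]
To bound the remainder we may assume $l\neq0$. Differentiating $\phi(s-tl_1)\phi(v-tl_2)$ $j$ times in $t$ multiplies it by $|l|^jH_j(\zeta)$, where $\zeta=\langle(s,v)-tl,l\rangle/|l|$ is standard normal under this density. The Cauchy--Schwarz inequality in $v$ and the bound $\phi\le1$ give $\|\partial_t^jg_t\|_2^2\le j!\,|l|^{2j}$. By Taylor's formula, $\|g_1-\bar g\|_2\le|l|^{k+1}/\sqrt{(k+1)!}$. Hence
\begin{equation}\label{bias0}
\Big|\int\psi g_1-\mu_T\Big|\le K^k|\mu|^{k+1}/\sqrt{(k+1)!}\qquad\text{for all }\mu\in\R^2 .
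\end{equation}

In general, $N_2(\mu,\Sigma)$ is the mixture of $N_2(\mu+\xi,S)$ over $\xi\sim N_2(0,\Sigma-S)$. We have $\E\xi=0$ and $\E|\xi|^{2j}\le(4\eta)^jj!$, so
\[
\E|\mu+\xi|^{k+1}\le2^k\big\{(B+1)^{k+1}+(4\eta)^{(k+1)/2}\sqrt{(k+1)!}\big\}.
\]
Averaging \eqref{bias0} at $\mu+\xi$ proves the second bound.
\end{proof}

The last lemma provides perturbations of a joint density that change the mean of $T$ but neither sub-density.

\begin{lemma}\label{lem:null}
Let $g$ be a Schwartz function with $\int g=1$. Let $\Psi$ be a function whose derivative is a Schwartz function, with $\Psi(-\infty)=\Psi(0)=\Psi'(0)=0$ and $\Psi(\infty)=1$. Then $d(t,c)=-\partial_t\{g(t)\Psi'(t-c)\}$ satisfies
\begin{equation}\label{null}
\int_y^\infty d(y,c)\,dc=\int_y^\infty d(t,y)\,dt=0\ \ \text{for all }y,\qquad\iint d=0,\qquad\iint t\,d(t,c)\,dt\,dc=1 .
\end{equation}
In particular, for every $h>0$ there is a function $d_h$ that satisfies \eqref{null} and is a polynomial times the $N_2(0,h^2\Omega)$ density, where $\Omega=\left(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right)$.
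\end{lemma}

\begin{proof}
The first two integrals equal $-g'(y)\Psi(0)-g(y)\Psi'(0)$ and $g(y)\Psi'(0)$, which are zero. The other two identities follow from $\int d(t,c)\,dc=-g'(t)$. For the last statement, take $g=\phi$ and $\Psi(x)=\Phi(x)-(x+\sqrt{\pi/2})\phi(x)$. Then $\Psi(0)=0$ and $\Psi'(x)=x(x+\sqrt{\pi/2})\phi(x)$. The resulting $d$ is a polynomial times $\phi(t)\phi(t-c)$, and we set $d_h(t,c)=h^{-3}d(t/h,c/h)$.
\end{proof}

\section{Proofs of theorems}\label{app:thm}

\subsection*{Proof of Theorem \ref{thm:id}}
In Steps 1--5 we condition on a value of $(W,Z)$. For almost every value, both models give the same conditional law of the data, and by \ref{A2} both mixing distributions satisfy the hypothesis of Lemma \ref{lem:tail}. Stars denote quantities of the second model.

\medskip\noindent\emph{Step 1: the sub-densities.} Let $\tau>0$ be the upper endpoint of the conditional law of $A$, and let $\pi(y)=\int_y^\infty(f_T+f_C)$. By \ref{A3}, the observable cause-specific hazards on $(-\infty,\tau)$ are $f_T/\pi$ and $f_C/\pi$. Their sum determines $\pi$ there, so $f_T$ and $f_C$ are determined on $(-\infty,\tau)$. By \eqref{subd} and Lemma \ref{lem:tail}(a), they are real analytic on $(0,\infty)$. They are therefore determined on $\R$.

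\medskip\noindent\emph{Step 2: the transformations.} We have $\log s'(y)=O(\log|y|)$ and $|\Lambda_T(y)|\ge\log(1+|y|)$. Lemma \ref{lem:tail}(b) thus gives
\begin{equation}\label{tails}
-2\log f_T(y)\sim s(y)^2+v(y)_+^2\qquad(y\to\pm\infty),
\end{equation}
and the symmetric statement holds for $f_C$. For $y<0$ we have $\Lambda_C(y)<0$, so $v(y)_+\le|s(y)|/\sqrt{1-\rho^2}$. Hence
\[
\lim_{y\to-\infty}\frac{\log\{-\log f_T(y)\}}{\log|y|}=2(2-\kappa_T).
\]
This determines $\kappa_T$. In the same way, $f_C$ determines $\kappa_C$.

\medskip\noindent\emph{Step 3: the covariance matrix.} If $\kappa_T=\kappa_C$, then $v(y)=ps(y)$, and \eqref{tails} gives
\[
\lim_{y\to\pm\infty}\frac{-2\log f_T(y)}{\Lambda_T(y)^2}=\frac{1+(\pm p)_+^2}{\sigma_T^2}=\frac1{\omega_T^\pm}.
\]
Likewise $f_C$ determines $\omega_C^\pm$, and $\Sigma$ follows from \eqref{invert}.

Otherwise we may assume by symmetry that $\kappa_T>\kappa_C$. Then $\Lambda_C=o(\Lambda_T)$ at $+\infty$ and $\Lambda_T=o(\Lambda_C)$ at $-\infty$. From \eqref{tails} and its analogue for $f_C$,
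\begin{align*}
\lim_{y\to-\infty}\frac{-2\log f_T}{\Lambda_T^2}&=\frac1{\sigma_T^2},&
\lim_{y\to+\infty}\frac{-2\log f_C}{\Lambda_T^2}&=\frac1{\sigma_T^2(1-\rho^2)},\\
\lim_{y\to+\infty}\frac{-2\log f_T}{\Lambda_T^2}&=\frac1{\sigma_T^2}\Big(1+\frac{(-\rho)_+^2}{1-\rho^2}\Big),&
\lim_{y\to-\infty}\frac{-2\log f_C}{\Lambda_C^2}&=\frac1{\sigma_C^2}\Big(1+\frac{\rho_+^2}{1-\rho^2}\Big).
\end{align*}
Read row by row, these limits give $\sigma_T$, $|\rho|$, the sign of $\rho$, and $\sigma_C$. This proves (i).

\medskip\noindent\emph{Step 4: the law of $T$ at non-exceptional parameters.} By (i), the functions $\Xi=\Lambda_C\circ\Lambda_T^{-1}$ and
\[
\mathcal V(s)=\frac{\Xi(\sigma_Ts)/\sigma_C-\rho s}{\sqrt{1-\rho^2}}
\]
are the same in both models. By \eqref{subd},
\begin{equation}\label{curve}
F(s,\mathcal V(s))=F^*(s,\mathcal V(s)),\qquad s\in\R .
\end{equation}
We look for a half-line on which Lemma \ref{lem:tail}(c) applies.

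\emph{Case 1: $\kappa_T=\kappa_C$ and $p\ne0$.} Here $\mathcal V(s)=ps$, and we take the half-line on which $ps<0$.

\emph{Case 2: $\kappa_T>\kappa_C$.} As $s\to-\infty$, we have $\mathcal V(s)/|s|\to-\infty$.

\emph{Case 3: $\kappa_T<\kappa_C$ and $\rho<0$.} As $s\to-\infty$, we have $\mathcal V(s)/|s|\to\rho/\sqrt{1-\rho^2}<0$.

\emph{Case 4: $\kappa_T<\kappa_C$ and $\rho>0$.} Put $e_j=2-\kappa_j$, so that $e_T>e_C\ge0$. For $t<0$,
\[
\Xi(t)=-\{(1-e_Tt)^{e_C/e_T}-1\}/e_C,
\]
which is read as $-\log(1-e_Tt)/e_T$ when $e_C=0$. This expression extends holomorphically to the slit plane $\mathbb C\setminus\{1/e_T-ix:x\ge0\}$, and the extension is $o(|t|)$ at infinity. Let $\mathcal V^\circ$ be the corresponding extension of $\mathcal V|_{(-\infty,0)}$. Since $F$ and $F^*$ are entire, the identity theorem shows that \eqref{curve} holds with $\mathcal V^\circ$ in place of $\mathcal V$ on the whole domain of $\mathcal V^\circ$. This domain contains all large positive $s$. As $s\to+\infty$, we have $\mathcal V^\circ(s)=-\rho s/\sqrt{1-\rho^2}+o(s)$, so Lemma \ref{lem:tail}(c) applies with $v=\mathcal V^\circ(s)$.

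In all four cases, applying Lemma \ref{lem:tail}(c) to both models shows that $E=(D-D^*)/\phi$ is $O(e^{-\delta s^2})$ along a half-line, for some $\delta>0$. Lemmas \ref{lem:tail}(a) and \ref{lem:pl} give $D=D^*$. Thus $T$ has the same conditional law in both models. So does $M_T$, because a Gaussian characteristic function has no zeros.

\medskip\noindent\emph{Step 5: exceptional parameters.} Suppose that the parameters are exceptional for $T$ and that $U_C$ is a function of $(W,Z)$ in one model. The parameters are not exceptional for $C$. By Step 4 with the roles exchanged, $M_C$ equals the same constant $\mu_C$ in both models.

If $\rho=0$, then $l_2=\mu_C/\sigma_C$ is constant and $F(s,v)=D(s)\bar\Phi(v-l_2)$. Hence \eqref{curve} gives $D=D^*$. Otherwise $\kappa_T=\kappa_C$ and $p=0$, so $\mathcal V\equiv0$. Then $F(\cdot,0)$ is the convolution of $\phi$ with the law of $l_1$ weighted by $\Phi(l_2)$. Since $\mu_C$ is fixed, the weight is a positive function of $l_1$, and it is the same in both models. Deconvolving and dividing by the weight determines the law of $l_1$. This completes the proof of (ii).

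\medskip\noindent\emph{Step 6: the coefficients.} By (i) and (ii), the law of $(\Lambda_T(T),W,Z)$ is the same in both models. Under \ref{A1} and \ref{A4}, $\theta_T=J^{-1}\E[W\Lambda_T(T)]$, which proves (iii). \qed

\subsection*{Proof of Theorem \ref{thm:sharp}}
With a law $G$ on $\R^2$ that has finite second moments we associate a log-linear model $\mathsf M(G)$ as follows. Let $Z=\tilde W$ be Bernoulli$(1/2)$. Let $M=0$ when $Z=0$ and $M\sim G$ when $Z=1$. Let $\tilde X$ consist of $m$ random signs, independent of each other and of everything else. Set $\beta_T=\beta_C=0$, $(\alpha_T,\alpha_C)=\int\mu\,dG$ and $U=M-Z(\alpha_T,\alpha_C)$. Then $\E[U\mid W]=0$, and $J^{-1}$ has operator norm $3+\sqrt5<6$. So \ref{A4} holds.

Write $\phi_\Sigma$ for the $N_2(0,\Sigma)$ density. Suppose that $\nu$ is a real Schwartz function on $\R^2$ such that $\phi_\Sigma*\nu$ satisfies \eqref{null}. Then $\int\nu=0$ and $\int\mu_T\,\nu(\mu)\,d\mu=1$. The positive and negative parts $\nu^\pm$ therefore have a common mass $w>0$. Let $G_\pm$ have density $\nu^\pm/w$. By \eqref{null}, the models $\mathsf M(G_+)$ and $\mathsf M(G_-)$ give the same law of the data, while their values of $\alpha_T$ differ by $1/w$. It remains to choose $\nu$.

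(i) If $\sigma_T=\rho\sigma_C$, then $\epsilon_T$ and $\epsilon_T-\epsilon_C$ are independent. The functions $1$, $\Phi(-x/\varsigma)$ and $\phi(x/\varsigma)$ are linearly independent on every interval. So for any $\delta>0$ there are smooth functions $g_0,h_0$, supported in $[-\delta,\delta]$, with
\[
\int g_0=\int h_0=1,\qquad\int\Phi(-x/\varsigma)h_0(x)\,dx=\int\phi(x/\varsigma)h_0(x)\,dx=0 .
\]
Put $\nu(t,c)=-\partial_t\{g_0(t)h_0(t-c)\}$. Convolution with $\phi_\Sigma$ factorizes in the coordinates $(t,t-c)$. Hence $\phi_\Sigma*\nu=-\partial_t\{g(t)\Psi'(t-c)\}$, where $g$ is the convolution of $g_0$ with the $N(0,\sigma_T^2)$ density and $\Psi(x)=\int\Phi((x-x')/\varsigma)h_0(x')\,dx'$. These functions satisfy the conditions of Lemma \ref{lem:null}. For small $\delta$ we have $|U|\le\eta$.

(ii) Choose $h$ so large that $h^2\Omega-\Sigma$ is positive definite. The function $d_h$ of Lemma \ref{lem:null} equals $P(\partial)\phi_{h^2\Omega}$ for some real polynomial $P$. Then $\nu=P(\partial)\phi_{h^2\Omega-\Sigma}$ satisfies $\phi_\Sigma*\nu=d_h$. As $\nu$ is a polynomial times a Gaussian density, $\E e^{r|U|^2}<\infty$ for small $r$ in both models. \qed

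\subsection*{Proof of Theorem \ref{thm:rate}}
In this proof and the next, all bounds are uniform over $\mathcal P(B)$, and $k=k_n$. Note that $K^k=n^{O(1/\log\log n)}$ for every fixed $K$.

We begin with the first step. Let $L_j(t)=\E[\Delta_je^{tY}]$. By \eqref{decomp}, $T\le C$ exactly when $\zeta_1\le(M_C-M_T)/\varsigma$. Hence
\[
L_T(t)=e^{(b^2+a_T^2)t^2/2}\,\E\Big[e^{tM_T}\,\Phi\Big(\frac{M_C-M_T}{\varsigma}-a_Tt\Big)\Big].
\]
Since $\log\Phi(x)=-(-x)_+^2/2+O(1+|x|)$ and $|M|\le B$, we obtain $\log L_T(\pm t)=\omega_T^\pm t^2/2+O(t)$ for $t\ge1$. The same holds for $C$. By Chebyshev's inequality, the average in the definition of $\hat\omega_j^\pm$ is within a factor $2$ of $L_j(\pm t_n)$, except with probability at most
\[
\frac{4L_j(\pm2t_n)}{n_0L_j(\pm t_n)^2}\le\frac{e^{Kt_n^2}}{n_0}\to0 .
\]
So $|\hat\omega_j^\pm-\omega_j^\pm|\le K/t_n$ with probability tending to one. The map \eqref{invert} is H\"older continuous with exponent $1/2$ on bounded sets, and $t_n^{-1/2}=o(\eta_n)$. Therefore, with probability tending to one,
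\begin{equation}\label{good}
0\preceq\Sigma-\hat\Sigma\preceq2\eta_nI\qquad\text{and}\qquad\hat\Sigma\in\mathcal M(2B).
\end{equation}

From now on we condition on the last $n_0$ observations and assume \eqref{good}. The choice of $k$ gives $\eta_n^{k/2}\le1/n$, and $(k!)^{-1/2}\le(e/k)^{k/2}\le\eta_n^{k/2}$ for large $n$. Write $\E_\mu$ for the expectation when $(T,C)\sim N_2(\mu,\Sigma)$. Lemma \ref{lem:bias} yields
\begin{equation}\label{unb}
|\hat T|\le K^k,\qquad|\E_\mu\hat T-\mu_T|\le K^k/n\quad\text{for }|\mu|\le B+1 .
\end{equation}
Put $e_i=\hat T_i-R_i^\top\theta_T$. The vector $\theta_T=J^{-1}\E[WM_T]$ is bounded, so $|e_i|\le K^k$. Conditioning on $(W,Z,U)$ and using \ref{A1}, \ref{A4} and \eqref{unb},
\begin{equation}\label{mean}
\E[We]=\E[W(\hat T-M_T)]+\E[WU_T]=O(K^k/n).
\end{equation}
By Chebyshev's inequality, $n_1^{-1}\sum_iW_ie_i=O_P(K^kn^{-1/2})$ and $\hat J^{-1}-J^{-1}=O_P(n^{-1/2})$. Thus
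\begin{equation}\label{lin}
\hat\theta_T-\theta_T=\hat J^{-1}\frac1{n_1}\sum_{i\le n_1}W_ie_i=O_P(K^kn^{-1/2}).
\end{equation}
The theorem follows for any $K_1>20\log K$. \qed

\subsection*{Proof of Theorem \ref{thm:clt}}
We keep the notation and the conditioning of the previous proof. Let $q_i=\iota^\top J^{-1}W_i$ and $\sigma_n^2=\Var(qe)$. By \eqref{mean} and \eqref{lin},
\begin{equation}\label{expan}
\sqrt{n_1}(\hat\alpha_T-\alpha_T)=\frac1{\sqrt{n_1}}\sum_{i\le n_1}\{q_ie_i-\E[qe]\}+O_P(K^kn^{-1/2}).
\end{equation}

We first show that $\sigma_n^2$ is bounded away from zero. Let $|\mu|\le B$ and $\mu'=\mu+(1,0)$. The chi-square divergence of $N_2(\mu',\Sigma)$ from $N_2(\mu,\Sigma)$ is at most $e^B-1$. By the Cauchy--Schwarz inequality,
\[
(\E_{\mu'}\hat T-\E_\mu\hat T)^2\le(e^B-1)\Var_\mu(\hat T).
\]
The left side tends to one by \eqref{unb}, so $\Var_\mu(\hat T)\ge e^{-B}$ for large $n$. Also $\E[qZ]=\iota^\top J^{-1}J\iota=1$, which implies $\E q^2\ge B^{-2}$. Hence
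\[
\sigma_n^2\ge\E\big[q^2\Var(\hat T\mid W,Z,U)\big]\ge B^{-2}e^{-B}.
\]

Since $|q_ie_i|\le K^k=o(\sqrt n)$, the Berry--Esseen theorem shows that the first term on the right of \eqref{expan}, divided by $\sigma_n$, converges uniformly in law to $N(0,1)$. The remainder tends to zero in probability.

It remains to treat $\hat\sigma_\alpha^2$. Replacing $\hat J$ and $\hat\theta_T$ by $J$ and $\theta_T$ changes it by $O_P(K^kn^{-1/2})$, because $W$ and $R$ are bounded and $|e_i|\le K^k$. By Chebyshev's inequality and \eqref{mean}, $n_1^{-1}\sum_iq_i^2e_i^2=\sigma_n^2+O_P(K^kn^{-1/2})$. Therefore $\hat\sigma_\alpha/\sigma_n\to1$ in probability, and the result follows. \qed

\subsection*{Proof of Theorem \ref{thm:low}}
Fix $\Sigma\in\mathcal M(B)$. We approximate a perturbation from Lemma \ref{lem:null} by one that comes from a bounded confounder.

\medskip\noindent\emph{Step 1: Hermite coefficients.} Choose $h$ so small that $\Sigma-h^2\Omega$ is positive definite. Choose linear coordinates $x\in\R^2$ in which $\Sigma$ becomes $I$ and $h^2\Omega$ becomes diagonal, with entries $\vartheta_1,\vartheta_2\in(0,1)$. Let $\tilde d$ be the signed density $d_h$ in these coordinates. The ratio $u=\tilde d/\phi_I$ is bounded, so it lies in $L^2(\phi_I)$.

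For a multi-index $j=(j_1,j_2)$, write $|j|=j_1+j_2$, $j!=j_1!j_2!$, $H_j(x)=H_{j_1}(x_1)H_{j_2}(x_2)$ and $c_j=\int H_j\tilde d$. Then $u=\sum_jc_jH_j/j!$ in $L^2(\phi_I)$. For some polynomial $P$ and all $z\in\mathbb C^2$,
\[
\sum_j\frac{c_j}{j!}z^j=\int e^{z^\top x-z^\top z/2}\,\tilde d(x)\,dx=P(z)\exp\Big\{-\frac12\sum_{i=1}^2(1-\vartheta_i)z_i^2\Big\}.
\]
Take $r_0\in(0,1)$ with $r_0^2>\max_i(1-\vartheta_i)$. The right side is at most $Ke^{r_0^2|z|^2/2}$ in modulus. Cauchy's estimate with radii $\sqrt{j_i}/r_0$ and Stirling's formula give $c_j^2/j!\le K(1+|j|)r_0^{2|j|}$. Hence, for a fixed $r\in(r_0,1)$,
\begin{equation}\label{coef}
|c_j|\le K\sqrt{j!},\qquad\sum_{|j|>k}c_j^2/j!\le Kr^{2k}.
\end{equation}

\medskip\noindent\emph{Step 2: moment matching.} Fix $\delta>0$ so small that the square $[-\delta,\delta]^2$ corresponds to a subset of $\{|\mu|\le B\}$ in the original coordinates. Let $k\ge1$. On real polynomials $Q=\sum_jQ_jx^j$ of degree at most $2k$, consider the functional $Q\mapsto\sum_{|j|\le k}Q_jc_j$. If $|Q|\le1$ on the square, then \eqref{poly} in each variable and Cauchy's estimate give $|Q_j|\le K^k$. By \eqref{coef}, the functional has norm at most $K^k\sqrt{k!}$ with respect to the supremum norm on the square.

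The Hahn--Banach and Riesz theorems now provide a signed measure $\nu_k$ on the square, with total variation $\|\nu_k\|\le K^k\sqrt{k!}$, whose moments $m_j=\int x^jd\nu_k$ satisfy
\[
m_j=c_j\quad(|j|\le k),\qquad m_j=0\quad(k<|j|\le2k).
\]
In particular, $\nu_k$ has the same mass and first moments as $\tilde d$. By \eqref{null}, its mass is zero and $\int\mu_T\,d\nu_k=1$ in the original coordinates.

The function $u_k=(\phi_I*\nu_k)/\phi_I$ equals $\sum_jm_jH_j/j!$. Moreover,
\[
\sum_{|j|>2k}\frac{m_j^2}{j!}\le\|\nu_k\|^2\sum_{i>2k}\frac{(2\delta^2)^i}{i!}\le\frac{K^kk!}{(2k)!}\le\frac{K^k}{k!}.
\]
Together with \eqref{coef}, this gives
\begin{equation}\label{close}
\int(u_k-u)^2\phi_I\le Kr^{2k}.
\end{equation}

\medskip\noindent\emph{Step 3: two hypotheses.} Take
\[
k=\Big\lfloor\frac{\log n}{2\log\log n}\Big\rfloor,\qquad\tau_n=n^{-1/2}r^{-k/2}.
\]
For large $n$ we have $k!\le(\log n)^k\le\sqrt n$, so $\tau_n\|\nu_k\|\le K^kn^{-1/4}\le1$. Let $\delta_0$ be the point mass at the origin. Then
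\[
G_\pm=(1-\tau_n\|\nu_k\|/2)\,\delta_0+\tau_n\nu_k^\pm
\]
are probability measures on $\{|\mu|\le B\}$. The models $\mathsf M(G_\pm)$ from the proof of Theorem \ref{thm:sharp} belong to $\mathcal P(B)$, and their values of $\alpha_T$ differ by $\tau_n$.

Let $P_\pm$ and $P_0$ be the laws of $(Y,\Delta_T)$ under the mixing distributions $G_\pm$ and $\delta_0$. Then $P_-\ge P_0/2$, and $P_+-P_-$ has density $\tau_n\E_0[u_k\mid Y,\Delta_T]$ with respect to $P_0$. The first two identities in \eqref{null} say that $\E_0[u\mid Y,\Delta_T]=0$. Jensen's inequality and \eqref{close} therefore give
\[
\chi^2(P_+\,\|\,P_-)\le2\tau_n^2\int(u_k-u)^2\phi_I\le Kr^k/n .
\]
The two models agree when $Z=0$. So the chi-square divergence between the two laws of the whole sample is at most $(1+Kr^k/n)^n-1$, which tends to zero. Their total variation distance then also tends to zero.

No estimator can be at distance less than $\tau_n/2$ from both values of $\alpha_T$. Hence every estimator errs by at least $\tau_n/2$, under one of the two models, with probability at least $1/2-o(1)$. Finally, $\tau_n/2\ge n^{-1/2+K_2/\log\log n}$ for large $n$ whenever $K_2<\frac14\log(1/r)$. \qed

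\end{document}
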